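# Symmetric Convex Losses and Standardized Supervision under Noise Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Buffoni et al. (2011) showed that an order-preserving loss can be made consistent for a ranking metric exactly when the metric has a standardization function. Calauzènes & Usunier (2020) extended this to all convex losses when consistency is required for every distribution of the supervision. We prove the corresponding statement under noise conditions, that is, on restricted families of distributions. We first show that every convex loss that treats the items symmetrically is approximately order-preserving: on a distribution within relative distance $\varepsilon$ of its symmetrization, it follows the order of an expected weight vector up to a relative error of $40\varepsilon$. It follows that if such a loss is consistent on a ball of radius $80\sqrt n\,\varepsilon^2$ on which the optimal rankings of the $n$ items do not change, then these weights standardize the metric at the center. The radius is optimal up to an absolute constant. For every open noise condition that is stable under label noise, a consistent symmetric convex loss exists if and only if an equivariant standardization function does. Neither stability nor symmetry of the loss can be dropped.

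## 1. Introduction

Most ranking systems compute one score per item and sort. The scores are learned by minimizing a convex surrogate loss, and one would like this loss to be *consistent*: driving the surrogate risk to its infimum should produce the best rankings for the evaluation metric.

Buffoni et al. (2011) studied this question for the *order-preserving* losses of Zhang (2004). By their main theorem, a convex, symmetric, order-preserving loss can be made consistent if and only if the metric has a *standardization function*. This is a map from the supervision to item weights such that sorting by expected weight is optimal. The Average Precision (AP) and the Expected Reciprocal Rank (ERR) have no such function. Calauzènes et al. (2012) then ruled out all convex scoring losses for these two metrics and for the pairwise disagreement. The strongest general result is that of Calauzènes & Usunier (2020): for non-degenerate metrics that treat the items alike, regression on suitable weights is consistent whenever any convex loss is.

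These characterizations ask for consistency on *all* distributions. For the three metrics above, a positive result needs a *noise condition*, which restricts the distribution of the supervision. Xia et al. (2008), Duchi et al. (2010) and Ramaswamy et al. (2013) give results of this kind for several metrics. Buffoni et al. noticed that a standardization function exists under the conditions of the first two papers, and the scoring losses of the third are regressions by design. This leaves open whether a more elaborate convex loss could succeed under a noise condition where no standardization function exists.

We answer this question for all convex losses that do not depend on how the items are numbered. The loss need not be order-preserving, pairwise or differentiable, and its infimum need not be attained. Write $\varepsilon$ for the relative distance between a distribution and its average over relabelings of the items. Our results are the following.

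- Every such loss is order-preserving, for weights given by its own subgradients, up to a relative error of $40\varepsilon$ (Theorem 2). The constant does not depend on the loss, the supervision space or the number of items.
- Under an arbitrary noise condition, consistency of the loss implies standardization, except within distance $80\sqrt n\,\varepsilon^2$ of the boundary of the condition or of a change in the optimal rankings (Theorem 4). This distance is optimal in both $n$ and $\varepsilon$ (Theorem 8).
- If the condition is open and stable under label noise, there is no exception, and the equivalence of Buffoni et al. holds exactly (Theorem 5).

Without a noise condition, Calauzènes & Usunier do not need the loss to be symmetric. We show that with a noise condition the equivalence is false for non-symmetric losses (Theorem 9).

Other negative results either concern particular forms of the loss or of the metric (Duchi et al., 2013; Cheng & Duchi, 2025), or bound the number of outputs needed for consistency on all distributions (Ramaswamy & Agarwal, 2016). Our proofs borrow three ideas. Symmetrization arguments for convex ranking losses appear in Calauzènes et al. (2012). Ramaswamy & Agarwal (2016) study subgradients at a distribution where all predictions tie. In binary classification, van Rooyen et al. (2015) relate label noise and strong regularization to the linear loss. The main new ingredient is a bound on subgradients that is uniform over all symmetric convex losses (Lemma 3).

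Section 2 sets up the framework. Section 3 proves approximate order preservation and Section 4 derives the results on standardization. Section 5 treats the usual forms of supervision, Section 6 gives the counterexamples, and Section 7 concludes.

## 2. Framework

**Notations** There are $n\ge2$ items. We write $e_i$ for the basis vectors of $\mathbb R^n$, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Multiples of $\mathbf 1$ are called *constant*, and $\operatorname{sign}(0)=0$. A permutation $\pi\in\mathfrak S_n$ relabels a vector by $(\pi s)_{\pi(i)}=s_i$. The only subspaces invariant under all relabelings are $\{0\}$, $\mathbb R\mathbf 1$, $\mathbf 1^\perp$ and $\mathbb R^n$.

The supervision space $\mathcal Y$ is a finite set on which $\mathfrak S_n$ acts, such as a set of relevance vectors, preference graphs or permutations. Let $\Delta$ be the set of distributions on $\mathcal Y$. We write $\mathbb E_pf=\sum_yp(y)f(y)$, also when $p$ is a signed measure. The *symmetrization* of $p\in\Delta$ and its *signal level* are

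$$\bar p(y)=\frac1{n!}\sum_\pi p(\pi y),\qquad \varepsilon(p)=\max_{y:\,\bar p(y)>0}\Big|\frac{p(y)}{\bar p(y)}-1\Big|.$$

We call $p$ *exchangeable* if $p=\bar p$. If $\varepsilon(p)<1$, then $p$ and $\bar p$ have the same support.

**Basic Definitions** Consistency is a pointwise property, so we fix a query and consider the conditional distribution $p$ of its supervision. A ranking $\sigma\in\mathfrak S_n$ gives rank $\sigma(i)$ to item $i$. We denote by $\mathfrak S_{[s]}$ the set of rankings that sort $s$ in non-increasing order.

The metric is an ordering error $R:\mathfrak S_n\times\mathcal Y\to\mathbb R_+$. We assume throughout that $R(\sigma\circ\pi^{-1},\pi y)=R(\sigma,y)$, as is the case for all the metrics named in this paper. Under an exchangeable distribution, all rankings therefore have the same expected error. Let

$$A(p)=\arg\min_\sigma\mathbb E_pR(\sigma,\cdot).$$

Ties in scores are broken at random, so a score vector $s$ is *optimal for $p$* exactly when $\mathfrak S_{[s]}\subset A(p)$. The optimal score vectors form an open set.

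**Definition 1** *A* noise condition *is a set $\mathcal P\subset\Delta$. A map $r:\mathcal Y\to\mathbb R^n$ is a* standardization function on $\mathcal P$ *if $\mathbb E_pr$ is optimal for every $p\in\mathcal P$. It is* equivariant *if $r(\pi y)=\pi r(y)$ for all $\pi$ and $y$.*

Buffoni et al. take $\mathcal P=\Delta$ and require $r\ge0$. Non-negativity can always be obtained by adding a constant vector.

**Surrogate Losses and Consistency** A *convex loss* is a function $\Psi:\mathbb R^n\times\mathcal Y\to\mathbb R$ that is bounded below and convex in its first argument. It is *symmetric* if $\Psi(\pi s,\pi y)=\Psi(s,y)$, and *shift-invariant* if $\Psi(s+t\mathbf 1,y)=\Psi(s,y)$. We put $F_p(s)=\mathbb E_p\Psi(s,\cdot)$.

**Definition 2** *$\Psi$ is* consistent on $\mathcal P$ *if for every $p\in\mathcal P$,*

$$\inf\{F_p(s):s\text{ is not optimal for }p\}>\inf F_p .$$

We call $s$ a *solution* for $p$ if $\inf_tF_p(s+t\mathbf 1)=\inf F_p$. Every minimizer is a solution. Shifts do not change rankings, so if $\Psi$ is consistent at $p$, every solution is optimal. Conversely, if $F_p$ is strongly convex and its minimizer is optimal, then $\Psi$ is consistent at $p$.

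## 3. Approximately Order-Preserving Losses

In this section, $\Psi$ is a symmetric convex loss and $\mu$ is an exchangeable distribution. We discard the labels outside the support of $\mu$. The first lemma handles infima that are not attained and constructs the weights attached to $\Psi$.

**Lemma 1** *There is a symmetric convex loss $\Psi'$, with risks $F'_p$, such that:*

1. *For every $p$ of full support, $F'_p$ has a minimizer, and the solutions for $p$ are the minimizers of $F'_p$ shifted by constant vectors.*
2. *Let $p_k\to p$, all of full support, and let $s^k$ be a solution for $p_k$. Either every vector is a solution for $p$, or a subsequence of $(s^k)$ converges, after suitable shifts, to a solution for $p$.*
3. *There are a constant vector $s^0$ and an equivariant map $r$ such that $\mathbb E_\mu r=0$ and $-r(y)\in\partial\Psi'(s^0,y)$ for all $y$.*

*Proof* Let $K$ be the convex cone of directions along which every $\Psi(\cdot,y)$ is non-increasing. It is the recession cone of $F_p$ for each $p$ of full support. Indeed, if $F_p$ is non-increasing along a ray, each of its terms is bounded above there, because the others are bounded below, and so each is non-increasing by convexity.

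If $K$ contains $\mathbf 1$ or $-\mathbf 1$, set $\Psi'(s,y)=\inf_t\Psi(s+t\mathbf 1,y)$. This is a monotone limit taken in the same direction for all $y$, so $F'_p(s)=\inf_tF_p(s+t\mathbf 1)$. Otherwise set $\Psi'=\Psi$; then $t\mapsto F_p(s+t\mathbf 1)$ attains its minimum. In both cases the solutions are as described in point 1.

The cone $K'$ of $\Psi'$ is invariant under relabeling and contains both or neither of $\pm\mathbf 1$. For $v\in K'$, the constant vector $\sum_\pi\pi v$ is in $K'$, and hence so is its opposite. Thus $-v=\sum_{\pi\ne\mathrm{id}}\pi v-\sum_\pi\pi v\in K'$, and $K'$ is a subspace. The function $F'_p$ is constant along $K'$ and has bounded sublevel sets on $K'^\perp$ (Rockafellar, 1970, Section 8). This proves point 1.

If $K'\supset\mathbf 1^\perp$, every vector is a solution. Otherwise $K'\subset\mathbb R\mathbf 1$, and we can shift $s^k$ to a minimizer of $F'_{p_k}$ in $K'^\perp$. We may assume $\Psi'\ge0$. For some $c>0$ we have $p_k\ge c\mu$ for all $k$, so $cF'_\mu(s^k)\le\max_y\Psi'(0,y)$. The sequence is therefore bounded, and its limit points minimize $F'_p$. This proves point 2.

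Averaging the relabelings of a minimizer of $F'_\mu$ gives a constant minimizer $s^0$. By the sum rule for subdifferentials, there are $g(y)\in\partial\Psi'(s^0,y)$ with $\mathbb E_\mu g=0$. Take $r(y)=-\frac1{n!}\sum_\pi\pi^{-1}g(\pi y)$. □

**Definition 3** *A map $r$ as in point 3 is a* tangent function *of $\Psi$ at $\mu$.*

We will use three simple facts.

- If $\bar p=\mu$, the coordinates of $\mathbb E_pr$ sum to zero, because $\langle\mathbf 1,r(y)\rangle$ is invariant under relabeling of $y$.
- If $p$ has full support and $\mathbb E_pr=0$, the constant vector $s^0$ is a solution for $p$.
- If $\Psi$ is shift-invariant, one map serves for all $\mu$. Take any equivariant selection $r(y)\in-\partial\Psi(0,y)$. Its values lie in $\mathbf 1^\perp$, so the constant vector $\mathbb E_\mu r$ is zero.

An order-preserving loss follows the order of the expected weights exactly. Every symmetric convex loss does so approximately.

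**Theorem 2** *Let $r$ be a tangent function of $\Psi$ at $\mu$. Let $\bar p=\mu$ and $x=\mathbb E_pr$. Then every solution $s$ for $p$ satisfies*

$$s_i>s_j\ \Longrightarrow\ x_j-x_i\le40\,\varepsilon(p)\,\|x\| .\tag{1}$$

Translating the scores, we may assume $s^0=0$. Define the remainder

$$D(s,y)=\Psi'(s,y)-\Psi'(0,y)+\langle r(y),s\rangle .$$

It is convex, symmetric and non-negative, and it vanishes at $s=0$. Put $D_\mu(s)=\mathbb E_\mu D(s,\cdot)$, and write $\|f\|_\mu=\mathbb E_\mu|f|$ for $f:\mathcal Y\to\mathbb R$. The theorem rests on the following bound.

**Lemma 3** *Let $\bar p=\mu$ and $\varepsilon(p)\le1/28$. Let $s$ be non-constant, and let $u(y)\in\partial D(s,y)$ be such that $x=\mathbb E_pu$ lies in $\mathbf 1^\perp$. Then $\|u_i-u_j\|_\mu\le40\|x\|$ for all $i,j$.*

We deduce the theorem first.

*Proof of Theorem 2* Put $\varepsilon=\varepsilon(p)$. If $\varepsilon>1/28$, then (1) follows from $x_j-x_i\le\sqrt2\|x\|$. Otherwise, shift $s$ so that it minimizes $F'_p$. Up to an additive constant, $F'_p(s)=\mathbb E_pD(s,\cdot)-\langle x,s\rangle$. Hence there are $u(y)\in\partial D(s,y)$ with $\mathbb E_pu=x$.

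The vector $w=\mathbb E_\mu u$ is a subgradient of $D_\mu$ at $s$. Suppose $s_i>s_j$, and let $\tau$ exchange $i$ and $j$. The usual argument for Schur-convex functions gives

$$0=D_\mu(\tau s)-D_\mu(s)\ge\langle w,\tau s-s\rangle=-(w_i-w_j)(s_i-s_j),$$

so $w_i\ge w_j$. By Lemma 3,

$$x_j-x_i\le\mathbb E_{p-\mu}[u_j-u_i]\le\varepsilon\|u_i-u_j\|_\mu\le40\varepsilon\|x\|.\qquad\square$$

*Proof of Lemma 3* Number the items so that $s_1\ge\dots\ge s_n$. Let $d_k=s_k-s_{n+1-k}$ for $k\le\lfloor n/2\rfloor$, so that $d_1>0$. Put $\varepsilon=\varepsilon(p)$ and $w=\mathbb E_\mu u$. Let $U_-$ and $U_+$ be the minimum and maximum of $\|u_i-u_j\|_\mu$ over $i\ne j$. We will bound $U_-$ and then show that $U_+$ cannot be much larger.

*Step 1: rearrangements of $s$.* If $c$ is a median of $s$, then $\|s-c\mathbf 1\|\le\|d\|$. Since $x\perp\mathbf 1$, we get $|\langle x,\pi s\rangle|\le\Lambda$ for all $\pi$, where $\Lambda=\|x\|\|d\|$.

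The subgradient inequality between $s$ and $0$ gives $\langle u(y),s\rangle\ge D(s,y)\ge0$. As $p\ge(1-\varepsilon)\mu$, it follows that $\langle w,s\rangle\le\Lambda/(1-\varepsilon)$. Fix $\pi$ and let

$$f(y)=\langle u(y),\pi s\rangle,\qquad H(y)=\langle u(y),s\rangle-D(s,y)+D(\pi s,y).$$

We have $H\ge0$, and $f\le H$ by the subgradient inequality, so $|f|\le2H-f$. By symmetry of $D_\mu$, $\mathbb E_\mu H=\langle w,s\rangle$. Also $\mathbb E_pf=\langle x,\pi s\rangle$. Therefore

$$\|\langle u,\pi s\rangle\|_\mu\le\frac{\mathbb E_p[2H-f]}{1-\varepsilon}\le\frac{2(1+\varepsilon)\langle w,s\rangle+\Lambda}{1-\varepsilon}\le\frac{3+\varepsilon}{(1-\varepsilon)^2}\Lambda\le4\Lambda.\tag{2}$$

*Step 2: some pair has small norm.* Put $v_k=u_k-u_{n+1-k}$. For a sign vector $\xi$, let $\pi_\xi$ exchange $k$ and $n+1-k$ for each $k$ with $\xi_k=-1$. Then

$$\langle u,\pi_\xi s-\pi_{-\xi}s\rangle=\sum_k\xi_kd_kv_k ,$$

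and by (2) this function has norm at most $8\Lambda$. For uniform signs, Khintchine's inequality states that $\mathbb E|\sum_k\xi_ka_k|\ge\|a\|/\sqrt2$ (Szarek, 1976). Averaging over $\xi$ and then applying Jensen's inequality gives

$$8\sqrt2\,\Lambda\ge\mathbb E_\mu\Big(\sum_kd_k^2v_k^2\Big)^{1/2}\ge\Big(\sum_kd_k^2\|v_k\|_\mu^2\Big)^{1/2}\ge\|d\|\,U_- .$$

Hence $U_-\le8\sqrt2\|x\|$.

*Step 3: all pairs have nearly the same norm.* Let $\eta=\max_{i,j}(w_i-w_j)$ and

$$B_\pi(y)=D(\pi s,y)-D(s,y)-\langle u(y),\pi s-s\rangle .$$

This function is non-negative, so $\|B_\pi\|_\mu=\mathbb E_\mu B_\pi=\langle w,s-\pi s\rangle$. Applying one transposition to a rearrangement of $s$ changes its inner product with $w$ by at most $\eta d_1$. Thus $\|B_\pi\|_\mu\le\ell\eta d_1$ when $\pi$ is a product of $\ell$ transpositions.

Let $\tau$ exchange $1$ and $n$. Given $i\ne j$, choose a product $\pi$ of at most two transpositions with $\pi(1)=i$ and $\pi(n)=j$. Then $\pi s-\pi\tau s=d_1(e_i-e_j)$, so

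$$D(\pi s,y)-D(\pi\tau s,y)=d_1\big(u_i(y)-u_j(y)\big)+B_\pi(y)-B_{\pi\tau}(y).$$

The left side equals $D(s,\pi^{-1}y)-D(\tau s,\pi^{-1}y)$. Since $\mu$ is exchangeable, its norm $N$ does not depend on $(i,j)$. Every $\|u_i-u_j\|_\mu$ is therefore within $5\eta$ of $N/d_1$, and $U_+\le U_-+10\eta$.

Finally, $w_i-w_j=x_i-x_j-\mathbb E_{p-\mu}[u_i-u_j]$, so $\eta\le\sqrt2\|x\|+\varepsilon U_+$. Combining the bounds gives $(1-10\varepsilon)U_+\le18\sqrt2\|x\|$. With $\varepsilon\le1/28$, we obtain $U_+\le28\sqrt2\|x\|\le40\|x\|$. □

## 4. Standardization under Noise Conditions

Theorem 2 does not involve the metric. We now combine it with consistency, first for an arbitrary noise condition. Let

$$\mathcal B(p,\rho)=\{q\in\Delta:\ \bar q=\bar p,\ \ |q(y)-p(y)|\le\rho\,\bar p(y)\text{ for all }y\}.$$

**Definition 4** *The* core *of $\mathcal P$ is the set of $p$ such that every $q\in\mathcal B\big(p,\,80\sqrt n\,\varepsilon(p)^2\big)$ belongs to $\mathcal P$ and satisfies $A(q)=A(p)$.*

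The radius is of second order in the signal level. It is negligible compared with the distance from $p$ to $\bar p$ when $\varepsilon(p)$ is much smaller than $1/\sqrt n$.

**Theorem 4** *Let $\mathcal P$ be any noise condition, and let $\Psi$ be a symmetric convex loss consistent on $\mathcal P$. If $p$ is in the core of $\mathcal P$ and $r$ is a tangent function of $\Psi$ at $\bar p$, then $\mathbb E_pr$ is optimal for $p$.*

*In particular, if $\Psi$ is shift-invariant, or if all members of $\mathcal P$ have the same symmetrization, there is an equivariant standardization function on the core of $\mathcal P$.*

*Proof* Write $\mu=\bar p$, $\varepsilon=\varepsilon(p)$, $\rho=80\sqrt n\,\varepsilon^2$, $\mathcal B=\mathcal B(p,\rho)$ and $x=\mathbb E_pr$. Let $\kappa=\|r_i-r_j\|_\mu$, which by equivariance is the same for all $i\ne j$.

If some $q\in\mathcal B$ has a constant solution, then $A(p)=A(q)=\mathfrak S_n$ and there is nothing to prove. Assume that none has. Then $\kappa>0$, since otherwise $x=0$. Also $\mu\notin\mathcal B$, so $0<\rho<\varepsilon$. It follows that $\varepsilon<1/80$ and that every $q\in\mathcal B$ has $\varepsilon(q)<2\varepsilon<1$.

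*Step 1: optimal vectors define blocks.* Let $J$ be the set of ranks $k$ such that exchanging the items at ranks $k$ and $k+1$ of a ranking $\sigma$ preserves its expected error for all $q$ with $\bar q=\mu$. By symmetry of $R$, the set $J$ does not depend on $\sigma$.

Suppose that $s$ is optimal for $p$ and has a tie at ranks $k$ and $k+1$. Then two rankings that differ by this exchange are both optimal throughout $\mathcal B$. The difference of their expected errors is affine in $q$ and vanishes on $\mathcal B$, so it vanishes whenever $\bar q=\mu$. Hence $k\in J$.

Cutting the sorted list after each rank outside $J$ therefore assigns to every optimal $s$ an ordered partition $c(s)$ of the items, with strictly larger scores in earlier blocks. Every ranking that respects $c(s)$ is optimal. The map $c$ is locally constant on the optimal vectors.

*Step 2: all solutions on $\mathcal B$ have the same blocks.* The solutions for any $q\in\mathcal B$ are optimal for $p$. By point 1 of Lemma 1 they form a non-empty convex set, so they share one partition $c_q$. By point 2, each of the finitely many sets $\{q\in\mathcal B:c_q=c\}$ is closed. Since $\mathcal B$ is connected, $c_q=c_p$ for all $q\in\mathcal B$.

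*Step 3: $x$ respects these blocks.* Let $i$ lie in an earlier block than $j$, and suppose that $x_j\ge x_i$. Define

$$q(y)=p(y)+\rho\,\mu(y)\operatorname{sign}\big(r_j(y)-r_i(y)\big).$$

The added term changes sign when $i$ and $j$ are exchanged, so $\bar q=\mu$ and $q\in\mathcal B$. The vector $x'=\mathbb E_qr$ satisfies $x'_j-x'_i\ge\rho\kappa$. Its coordinates sum to zero, and any two differ by at most $\varepsilon(q)\kappa$ because $\mathbb E_\mu r=0$. Hence $\|x'\|\le\sqrt n\,\varepsilon(q)\kappa/2$. By Step 2, a solution for $q$ has $s_i>s_j$. Theorem 2 then gives

$$\rho\kappa\le20\sqrt n\,\varepsilon(q)^2\kappa<80\sqrt n\,\varepsilon^2\kappa=\rho\kappa,$$

a contradiction. So $x_i>x_j$ for all such pairs, and $x$ is optimal by Step 1. □

For many noise conditions the restriction to the core disappears.

**Definition 5** *$\mathcal P$ is* stable *if $\lambda p+(1-\lambda)\nu\in\mathcal P$ for all $p\in\mathcal P$, all exchangeable $\nu$ and all $\lambda\in(0,1]$. It is* open *if it is open relative to $\Delta$.*

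Stability says that the condition survives when some of the labels are replaced by labels that carry no information on the items. This operation does not change $A(p)$. The whole simplex is stable. So are acyclicity of the expected preferences and the low-noise condition of Duchi et al. (2010), since the operation multiplies all expected preference margins by $\lambda$.

**Theorem 5** *If $\mathcal P$ is stable and open, the following are equivalent:*

1. *some symmetric convex loss is consistent on $\mathcal P$;*
2. *there is an equivariant standardization function on $\mathcal P$;*
3. *the loss $\|s-r(y)\|^2$ is consistent on $\mathcal P$ for some equivariant $r$.*

*In points 2 and 3 one can use any tangent function, at the uniform distribution, of the loss in point 1. If $\mathcal P$ is only assumed stable, point 1 implies that this map is a standardization function on $\mathcal P$ minus at most $\binom n2$ proper hyperplane sections of $\Delta$.*

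*Proof* The squared loss is symmetric and strongly convex, with minimizer $\mathbb E_pr$. So point 2 implies point 3, which implies point 1.

Assume point 1 and that $\mathcal P$ is stable. Let $\mu$ be uniform on $\mathcal Y$ and let $r$ be a tangent function at $\mu$. For $p\in\mathcal P$ and $0<\lambda<1/|\mathcal Y|$, put

$$p_\lambda=\mu+\lambda(p-\bar p).$$

This is a mixture of $p$ and the exchangeable distribution $(\mu-\lambda\bar p)/(1-\lambda)$. Hence $p_\lambda\in\mathcal P$ and $A(p_\lambda)=A(p)$. Moreover $\bar p_\lambda=\mu$, $\varepsilon(p_\lambda)\le\lambda|\mathcal Y|$ and $\mathbb E_{p_\lambda}r=\lambda z$, where $z=\mathbb E_pr-\mathbb E_{\bar p}r$ differs from $\mathbb E_pr$ by a constant vector.

If every $r(y)$ is constant, then $z=0$. In that case $p_\lambda$ has a constant solution, so $A(p)=\mathfrak S_n$ for every $p\in\mathcal P$, and we are done. Otherwise, project the vectors $\mathbb E_\delta r$ onto $\mathbf 1^\perp$, for $\delta$ ranging over signed measures of total mass zero. The projections form a non-zero invariant subspace, which must be $\mathbf 1^\perp$. So for every ranking $\sigma$ there is a distribution $q_\sigma=\mu+\delta$ such that $\mathbb E_{q_\sigma}r$ is strictly decreasing along $\sigma$.

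Take $\lambda$ so small that $40\lambda|\mathcal Y|\|z\|$ is less than every positive difference between coordinates of $z$. Let $s$ be a solution for $p_\lambda$. By Theorem 2, $z_j>z_i$ implies $s_j\ge s_i$. Sorting by $z$ and breaking ties by $s$ therefore gives a ranking in $\mathfrak S_{[z]}\cap\mathfrak S_{[s]}$. Since $s$ is optimal,

$$\mathfrak S_{[\mathbb E_pr]}\cap A(p)\ne\emptyset\qquad\text{for all }p\in\mathcal P.\tag{3}$$

Thus $\mathbb E_pr$ is optimal unless $\mathbb E_pr_i=\mathbb E_pr_j$ for some $i\ne j$. None of these equations holds at $q_\sigma$, which proves the last assertion.

Now let $\mathcal P$ also be open. Take $p\in\mathcal P$ and any $\sigma\in\mathfrak S_{[\mathbb E_pr]}$. For small $t>0$, the distribution $q=(1-t)p+tq_\sigma$ lies in $\mathcal P$ and satisfies $\mathfrak S_{[\mathbb E_qr]}=\{\sigma\}$. By (3), $\sigma\in A(q)$. Letting $t\to0$ gives $\sigma\in A(p)$. □

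The converse part of Theorem 2 of Buffoni et al. assumes that the loss is order-preserving and reads the supervision through $n$ weights. Theorem 5 assumes neither, and recovers the weights from the loss. It also identifies the limit of what can be proved under open and stable conditions: such a condition admits a consistent symmetric convex loss exactly when it is contained in $\{p:\mathbb E_pr\text{ is optimal for }p\}$ for some equivariant $r$.

## 5. Special Cases

For the usual supervision spaces there are few equivariant maps, so the criterion becomes explicit.

### 5.1. Average Precision and Expected Reciprocal Rank

Let $\mathcal Y=\{0,1\}^n$ and $|y|=\sum_iy_i$. An equivariant map gives equal weights to items of equal relevance, and is determined by one label of each size. It therefore has the form $r_i(y)=\alpha_{|y|}y_i+\beta_{|y|}$. The second term and the labels of size $0$ or $n$ do not affect the order. Theorem 5 gives the following.

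**Corollary 6** *Consider the AP, the ERR or any other metric on binary relevance, and let $\mathcal P$ be open and stable. A symmetric convex loss consistent on $\mathcal P$ exists if and only if there are numbers $\alpha_1,\dots,\alpha_{n-1}$ such that, for every $p\in\mathcal P$, the scores*

$$s_i=\sum_{k=1}^{n-1}\alpha_k\,p\big(y_i=1,\ |y|=k\big)$$

*are optimal.*

The search over all symmetric convex losses thus reduces to the choice of $n-1$ numbers. With graded relevance the same holds for weights that depend on $y_i$ and on the histogram of the grades.

### 5.2. Pairwise Disagreement

Let $\mathcal Y$ be a finite set of preference graphs, closed under relabeling, with weights $a_{ij}(y)\ge0$. The error is $R(\sigma,y)=\sum_{i,j}a_{ij}(y)I_{\{\sigma(i)>\sigma(j)\}}$. Define the margins and the Borda scores by

$$m_{ij}(p)=\mathbb E_p[a_{ij}-a_{ji}],\qquad b_i(p)=\sum_jm_{ij}(p).$$

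Call an antisymmetric matrix $m$ *transitive* if some ranking $\sigma_m$ has $m_{ij}>0$ whenever $\sigma_m(i)<\sigma_m(j)$. If $m(p)$ is transitive, then $A(p)=\{\sigma_{m(p)}\}$. Duchi et al. (2010) obtain consistency under their low-noise condition by sorting the Borda scores. These scores are also known to govern the pairwise logistic loss (Siththaranjan et al., 2024). For conditions given by an open cone of margins, no symmetric convex loss does better.

**Corollary 7** *Let $\Gamma$ be an open cone of transitive matrices and $\mathcal P=\{p:m(p)\in\Gamma\}$. A symmetric convex loss consistent on $\mathcal P$ exists if and only if $b(p)$ is optimal for every $p\in\mathcal P$.*

*Proof* The condition is open and stable, and $b(p)$ is the expectation of an equivariant map. This gives sufficiency.

For necessity, assume $\mathcal P\ne\emptyset$. Let $r$ be given by Theorem 5, and project its values onto $\mathbf 1^\perp$. Then $\mathbb E_\nu r=0$ and $m(\nu)=0$ for every exchangeable $\nu$. Fix $p\in\mathcal P$ and let $\mu$ be uniform. Let $\delta$ be a small signed measure of mass zero with $m(\delta)=0$. For small $\lambda>0$, the distributions $\mu\pm\delta+\lambda(p-\bar p)$ have margins $\lambda m(p)$. So $\pm\mathbb E_\delta r+\lambda\mathbb E_pr$ are both decreasing along $\sigma_{m(p)}$. Letting $\lambda\to0$ shows that $\mathbb E_\delta r$ is constant, hence zero.

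It follows that $\mathbb E_qr=T(m(q))$ for all $q$, where $T$ is linear and equivariant on the span of the margins. Extend $T$ by zero on the orthogonal complement of this span. The form $T_i$ is invariant under the permutations that fix $i$. Its coefficient on $m_{ij}$ therefore does not depend on $j$, and its coefficient on $m_{jk}$ vanishes for $j,k\ne i$, as one sees by exchanging $j$ and $k$. By equivariance, $\mathbb E_qr=c\,b(q)$ for a single constant $c$. The first item of $\sigma_{m(p)}$ has a positive Borda score and the last a negative one, so $c>0$. □

### 5.3. Permutations as Supervision

When $\mathcal Y=\mathfrak S_n$, the equivariant maps are the positional rules $r_i(y)=\alpha_{y(i)}$, and every distribution has the uniform symmetrization. By Theorem 4, for any metric and any noise condition, a consistent symmetric convex loss is matched on the core by one positional rule. The condition of Xia et al. (2008), taken with strict inequalities, is open and stable. The standardization function that Buffoni et al. found for it is the rule $\alpha_k=n+1-k$, and Theorem 5 explains why a rule of this form had to exist.

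## 6. Counterexamples

**The Radius is Optimal** The next result shows that the radius in Definition 4 can be reduced by at most an absolute constant factor. The same then holds for the bound (1), from which the radius was derived.

**Theorem 8** *Let $n\ge4$ be even, $0<\varepsilon\le1/(25\sqrt n)$ and $\rho=\sqrt n\,\varepsilon^2/50$. There are a supervision space, a metric, a symmetric convex quadratic loss, and four distributions $p$ with uniform symmetrization and $\varepsilon(p)=\varepsilon$, such that:*

1. *on each ball $\mathcal B(p,\rho)$, the loss is consistent and the set of optimal rankings is constant;*
2. *no map $r$ is a standardization function on the four distributions.*

*Proof* Let $\mathcal Y=\{1,\dots,n\}\times\{\pm1\}^n$, with labels $y=(k,\xi)$ and uniform distribution $\mu$. Set

$$\Psi(s,(k,\xi))=\tfrac12\|s\|^2+\tfrac12\langle\xi,s\rangle^2-\langle ne_k-\mathbf 1,s\rangle .$$

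Fix $h\in\mathbf 1^\perp$ with $h_1=h_2=0$ and all other entries $\pm1$. Put $v=e_1-e_2$ and $\varphi(\xi)=\frac12\operatorname{sign}(\langle h,\xi\rangle)\langle v,\xi\rangle$. For $a,b\in\{\pm1\}$, define

$$p_{ab}(k,\xi)=\mu(k,\xi)\Big(1+\frac\varepsilon2\big(ah_k+b\varphi(\xi)\big)\Big).$$

Both $h_k$ and $\varphi(\xi)$ average to zero over relabelings, so $\bar p_{ab}=\mu$ and $\varepsilon(p_{ab})=\varepsilon$. Let $q$ be any distribution with $|q-p_{ab}|\le\rho\mu$.

*The minimizer.* The minimizer $s$ of $F_q$ satisfies $2s=x-Qs$, where $x=\mathbb E_q[ne_k-\mathbf 1]$ and $Q=\mathbb E_{q-\mu}[\xi\xi^\top]$. At $q=p_{ab}$ these quantities are

$$x^0=\frac{a\varepsilon}2h,\qquad Q^0=\frac{b\varepsilon}2\mathbb E_\mu[\varphi\,\xi\xi^\top].$$

We have $\|x-x^0\|_\infty\le\rho$. By Cauchy–Schwarz, the operator norms satisfy $\|Q^0\|\le\varepsilon/2$ and $\|Q-Q^0\|\le\rho$. Hence $\|Q\|\le\varepsilon$ and $\|s\|\le\|x\|\le\sqrt n\,\varepsilon$. With $s^*=a\varepsilon h/4$, this gives

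$$\|s-s^*\|_\infty\le\tfrac12(\rho+\sqrt n\,\varepsilon^2)<\varepsilon/8,\qquad\|s-s^*\|\le\tfrac12\sqrt n(\rho+\varepsilon^2).$$

So $s$ ranks the items with $ah_i=1$ first, then items $1$ and $2$, and then the rest. To order items $1$ and $2$, write

$$2\langle v,s\rangle=-v^\top Q^0s^*+\langle v,x-x^0\rangle-v^\top(Q-Q^0)s^*-v^\top Q(s-s^*).$$

The first term equals $-ab\,\varepsilon^2\,\mathbb E_\mu|\langle h,\xi\rangle|/8$. By Khintchine's inequality, $\mathbb E_\mu|\langle h,\xi\rangle|\ge\sqrt{(n-2)/2}\ge\sqrt n/2$, so this term has magnitude at least $\sqrt n\,\varepsilon^2/16$. The magnitudes of the other three sum to at most

$$2\rho+\tfrac{\sqrt2}4\rho\sqrt n\,\varepsilon+\tfrac{\sqrt2}2\sqrt n\,\varepsilon(\rho+\varepsilon^2)\le0.056\sqrt n\,\varepsilon^2 .$$

Thus $s_1-s_2$ has the sign of $-ab$.

*The metric.* For a ranking $\sigma$, let $h^\sigma$ equal $1$ on the first $n/2-1$ items, $0$ on the next two and $-1$ on the rest. Let $v^\sigma=e_{\sigma^{-1}(n/2)}-e_{\sigma^{-1}(n/2+1)}$, and put

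$$R(\sigma,(k,\xi))=n+1-nh^\sigma_k+\frac\varepsilon{20}\operatorname{sign}(\langle h^\sigma,\xi\rangle)\langle v^\sigma,\xi\rangle .$$

Under $q$, the term $-nh^\sigma_k$ has expectation $-\langle h^\sigma,x\rangle$. This is smallest when $h^\sigma=ah$, and any other choice costs at least $\varepsilon/2-2\rho>\varepsilon/4$ more. The last term of $R$ varies by at most $\varepsilon/5$. So optimal rankings have $h^\sigma=ah$ and $v^\sigma=\pm v$.

For these rankings the last term has expectation $\pm a\varepsilon\,\mathbb E_q\varphi/10$. Since $|\varphi|=\varphi^2$ and $\rho<\varepsilon/2$, the number $\mathbb E_q\varphi$ has the sign of $b$. The optimal rankings are therefore exactly those with $h^\sigma=ah$ and $v^\sigma=-ab\,v$. They include all the rankings induced by $s$, which proves point 1.

For point 2, a standardization function would make $\mathbb E_p[r_1-r_2]$ positive at $p_{+-}$ and $p_{-+}$, and negative at $p_{++}$ and $p_{--}$. This is impossible, because $p_{+-}+p_{-+}=p_{++}+p_{--}$. □

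The proof did not use $\bar q=\mu$, so the loss is consistent on an open neighborhood of the four distributions. Stability therefore cannot be dropped from Theorem 5.

**Symmetry of the Loss is Needed** A loss that is not symmetric can use the mean of the scores to carry one more statistic, and feed it back into the order.

**Theorem 9** *Let $n=3$, let the supervision be a single comparison $(i,j)$, and let $R(\sigma,(i,j))=I_{\{\sigma(i)>\sigma(j)\}}$. There is an open, stable noise condition, invariant under relabeling, on which a differentiable and strongly convex loss is consistent but no standardization function exists.*

*Proof* Use the margins $m_{ij}=p(i,j)-p(j,i)$ and the Borda scores $b$ of Section 5.2. Let $z=m_{12}+m_{23}+m_{31}$ and $x(p)=b+z\mathbf 1$. This vector is linear in $p$, so $x(p)=\mathbb E_p\chi$ for some $\chi:\mathcal Y\to\mathbb R^3$. Define $H(0)=0$ and

$$H(x)=\frac{(x_1+x_2+x_3)(x_1-x_2)(x_2-x_3)(x_1-x_3)}{\|x\|^2},\qquad G(x)=\tfrac12\|x\|^2+cH(x).$$

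The function $H$ is homogeneous of degree two and smooth away from $0$, so its gradient is Lipschitz. For small $c>0$, both $G$ and its convex conjugate $G^*$ are finite, differentiable and strongly convex. The loss $\Psi(s,y)=G^*(s)-\langle s,\chi(y)\rangle$ has the unique minimizer $s(p)=\nabla G(x(p))$. Let

$$\mathcal P=\{p:\ m_{ij}(p)\,(s_i(p)-s_j(p))>0\text{ for all }i\ne j\}.$$

On $\mathcal P$, the only optimal ranking is the one induced by $s(p)$, so $\Psi$ is consistent. The set $\mathcal P$ is open, and it is stable because $\nabla G$ is homogeneous. Relabeling by $\pi$ acts on $x$ through the orthogonal map $b+z\mathbf 1\mapsto\pi b+\operatorname{sgn}(\pi)z\mathbf 1$, which preserves $G$. The differences $s_i-s_j$ are therefore relabeled along with the margins, and $\mathcal P$ is invariant.

Take $p(i,j)=\frac16+\frac12m_{ij}$ with $m_{12}=m_{13}=1/12$ and $m_{23}=1/4$. Then $b_1=b_2>b_3$ and $z>0$. For small $c$ we have $s_2>s_3$, and

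$$s_1-s_2=\frac{6cz(x_1-x_3)^2}{\|x\|^2}>0 .$$

Hence $p\in\mathcal P$.

Suppose that $r$ is a standardization function on $\mathcal P$. Since $\mathcal P$ is invariant and its optimal rankings are unique, $\tilde r(y)=\frac16\sum_\pi\pi^{-1}r(\pi y)$ is one as well. Being equivariant, it has the form $\tilde r(i,j)=\alpha e_i+\beta e_j+\gamma\mathbf 1$. At the distribution above, $\mathbb E_p\tilde r$ is $(\alpha-\beta)b/2$ plus a constant vector. It ties items $1$ and $2$, so it is not optimal. □

## 7. Conclusion

Buffoni et al. observed that the known consistency results under noise conditions all came with a standardization function. For symmetric convex losses and open, stable conditions, this is always so, and the function is a negative subgradient of the loss at tied scores. Under an arbitrary condition, such a loss can improve on its tangent functions only within a boundary layer of width $\Theta(\sqrt n\,\varepsilon^2)$, and quadratic losses already attain this width.

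Without stability, our results are informative for signal levels up to order $1/\sqrt n$. At that level the layer is a constant fraction of the signal, and describing what convex losses can achieve with stronger signals remains open.
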